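\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\LARGE\bf Validity of a geographical covariance model when the environment is a function of location}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\centerline{\textbf{Summary}}
\begin{enumerate}
\item The covariance $\exp[-(h+u)^\alpha]$ combines a geographical distance $h$ with an environmental distance $u$. It is known to be valid on $\R^d\times\R$ only for $\alpha\le1$. In applications each location carries a single environment, so validity is needed on a much smaller set.
\item We show that on a connected open region of dimension $d\ge2$, validity with an exponent $1<\alpha<2$ forces the environment to be constant outside a set of Hausdorff dimension at most $2/\alpha-1$. This holds for Euclidean, geodesic and smooth cost distances, with no regularity assumption on the environment.
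\item For the Euclidean distance, we construct valid examples that attain this dimension.
\item For locations in $\R^d$ at least $r\le1$ apart and $k$ environmental variables, the exponent up to which validity holds for every environment exceeds one by an amount of exact order $r^{k(d+1)/(k+d+1)}$. In the plane, with one variable, this is $r^{3/4}$.
\end{enumerate}

\section{Background}

To separate isolation by distance from isolation by environment, \citet{BRC} modelled transformed allele frequencies as Gaussian variables with covariance
\begin{equation}\label{eq:BRC}
C(h,u)=\frac1{\alpha_0}\exp\left[-(\alpha_Gh+\alpha_Eu)^{\alpha}\right],
\end{equation}
where $h$ and $u$ are the geographical and environmental distances between two populations. Several environmental variables may be included, each with its own weight. The exponent $\alpha$ was given a uniform prior on $[0.1,2]$.

\citet{GSPB} named this the BRC model. Relying on a result of \citet{Zas} for necessity, they proved that it is positive-definite on $\R^d\times\R$ exactly when $\alpha\le1$. They also showed on data that an invalid model can produce negative kriging variances; see \citet{VH} for further examples.

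This theorem concerns the full product space, in which every location occurs with every value of the environment. A real location has one elevation and lies on one side of a mountain range. Moreover, sampling locations are usually some distance apart. The theorem therefore leaves open how much of the range $1<\alpha\le2$ can be recovered.

The closest result we know is the general bound of \citet[Theorem 3.3]{LW}. It gives an interval of exponents above one for any finite metric space of strict negative type, valid at all scales simultaneously. For a grid of mesh $r$ in a fixed window, with a bounded environment, it guarantees an interval of length of order $r^{d+1}/\log(1/r)$. It gives no necessary condition, and the interval vanishes on a continuous region.

Below we first define validity for a given environmental map. We then find how far such a map can depart from a constant when $\alpha>1$, and the exact order of the gain obtained, at a given scale, by spacing the locations. The proofs are in the Appendix.

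\section{A covariance model only has to be valid on the landscape}

\subsection{Theoretical aspects}

A \emph{landscape} is a set $D$ of locations with a distance $h$ and a map $E=(E_1,\dots,E_k):D\to\R^k$. We take $\alpha_0=1$ and absorb the weights into the units of $h$ and $E$. In particular, a spacing $r$ means $\alpha_G$ times the physical spacing. For two \emph{sites} $z=(x,e)$ and $z'=(x',e')$ in $D\times\R^k$, put
\[
\rho(z,z')=h(x,x')+\sum_{j=1}^k|e_j-e_j'|,\qquad \varphi(t)=\exp(-t^\alpha).
\]
The model is \emph{valid on the landscape} if the matrix $[\varphi(\rho(z_i,z_j))]$ is positive semi-definite for all finite families of sites $z_i=(x_i,E(x_i))$. We only consider $\alpha\le2$.

This can be much weaker than validity on the product. If $D=\R$ and $E$ is a non-decreasing real function, the map $x\mapsto x+E(x)$ turns $\rho$ into the usual distance on the line. Every $\alpha\le2$ is then valid.

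\subsection{A worked example: a barrier to dispersal}

In the plane, let $E=0$ to the left of the vertical axis and $E=b>0$ to its right. Give weight $+1$ to $(-g/2,0)$ and $(g/2,t)$, and weight $-1$ to $(g/2,0)$ and $(-g/2,t)$. The model assigns to this contrast the variance
\[
4\left[1-\varphi(t)-\varphi(b+g)+\varphi\big(b+\sqrt{g^2+t^2}\big)\right].
\]
For $\alpha=1.5$, $b=0.5$, $t=0.2$ and $g=0.01$, this is about $-0.21$. For any $\alpha>1$, the limit of the bracket as $g\to0$ is $\varphi'(b)t+o(t)$, which is negative for small $t$.

The covariance across the barrier is rougher than the covariance on either side. This obstruction is familiar from bivariate models \citep{GKS,MS}. A general map $E$ need not have any boundary or gradient along which such a contrast can be placed, and this is the main difficulty in what follows.

\section{Validity of the BRC model with an exponent larger than one}

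\subsection{Continuous regions: Euclidean, geodesic and cost distances}

\begin{theorem}\label{th:rigid}
Let $D$ be a connected open subset of a smooth Riemannian manifold of dimension $d\ge2$, with distance $h$. Let $E:D\to\R^k$ be any map and let $1<\alpha\le2$. Suppose that the covariance matrix of every set of at most four locations is positive semi-definite. Then there is $e^*\in\R^k$ such that
\[
\dim_H\{x\in D:E(x)\ne e^*\}\le\frac2\alpha-1 .
\]
If $\alpha=2$, then $E$ is constant.
\end{theorem}

The theorem covers regions of the plane and of the sphere, however small, and least-cost distances for a smooth positive cost surface. The map $E$ need not be bounded or measurable. Since $2/\alpha-1<1$, even a single river segment that differs from a uniform background excludes every $\alpha\in(1,2]$.

For $\alpha<2$ the proof uses only the bounds
\begin{equation}\label{eq:phi}
1-\varphi(t)\le Ct^\alpha,\qquad|\varphi'(t)|\ge ct^{\alpha-1},\qquad|\varphi''(t)|\le Ct^{\alpha-2}
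\end{equation}
on bounded intervals. The conclusion therefore also holds when $\varphi$ is a Mat\'ern correlation with smoothness $\alpha/2\in(1/2,1)$.

\subsection{Landscapes that attain the bound}

The \emph{gaps} of a compact set $S\subset\R$ are the bounded components of its complement. We identify $\R$ with the first coordinate axis of $\R^d$.

\begin{theorem}\label{th:example}
Let $d\ge1$, $1<\alpha<2$ and $s=2/\alpha-1$. Let $S\subset\R$ be a compact set of Lebesgue measure zero whose gaps $G$ satisfy $\sum_G|G|^s<\infty$. Define
\[
E(x)=b+\sum_{G\subset(-\infty,x)}|G|^s\quad\text{for }x\in S,\qquad E(x)=0\quad\text{for }x\in\R^d\setminus S .
\]
For all sufficiently large $b$, the model with Euclidean distance is valid on this landscape. The set $S$ can be chosen with $\dim_HS=2/\alpha-1$.
\end{theorem}

The bound of Theorem~\ref{th:rigid} is thus sharp for every $\alpha\in(1,2)$, every $d\ge2$ and every $k$ (take the other variables constant). The link between gap sums and Hausdorff dimension goes back to \citet{BT}.

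\subsection{Locations with a minimal spacing}

\begin{theorem}\label{th:grid}
Let $d,k\ge1$, let $h$ be the Euclidean distance, and put
\[
\gamma=\frac{k(d+1)}{k+d+1}.
\]
There are constants $c_*,C_*>0$, depending only on $d$ and $k$, such that the following holds for $0<r\le1$.
\begin{enumerate}
\item[(i)] If $1\le\alpha\le1+c_*r^\gamma$, the model is valid for every $D\subset\R^d$ whose points are at least $r$ apart and every $E:D\to\R^k$.
\item[(ii)] If $1+C_*r^\gamma\le\alpha\le2$, the model is invalid on the grid $r\Z^d\cap[-\frac12,\frac12]^d$ for some environment in which each variable takes at most two values.
\end{enumerate}
\end{theorem}

The range in (i) does not depend on the number of locations, the size of the study area or the environmental weights. For a regular grid of $n$ locations in the unit square and one variable, the worst-case gain over $\alpha=1$ has order $n^{-3/8}$. Each further variable reduces the order of the gain, since $1/\gamma=1/k+1/(d+1)$. Table~\ref{tab} collects the results.

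\begin{table}[ht]
\centering
\begin{tabular}{p{6.6cm}p{4.4cm}l}
\hline\hline
Sites & Parameter range & Source\\
\hline
All of $\R^d\times\R$ & $\alpha\le1$ & \citet{GSPB}\\[3pt]
Connected open region, $d\ge2$, with $E$ not almost everywhere constant & $\alpha\le1$ & Theorem \ref{th:rigid}\\[3pt]
Same region, with $E$ differing from a constant on a set of dimension $s\in(0,1)$ & at most $\alpha\le2/(1+s)$; endpoint attained by some $E$ & Theorems \ref{th:rigid}, \ref{th:example}\\[3pt]
Spacing $r\le1$, worst case over locations and environments & $\alpha-1$ up to order $r^\gamma$ & Theorem \ref{th:grid}\\
\hline
\end{tabular}
\caption{Range of validity of the BRC model with Euclidean distance, among exponents $0<\alpha\le2$.}\label{tab}
\end{table}

\section{Conclusion}

On a continuous region of dimension at least two, the restriction $\alpha\le1$ of \citet{GSPB} cannot be relaxed by using the fact that the environment is a function of location, unless that function is constant outside a set of dimension less than one. Spacing the locations does enlarge the valid range, by an amount whose worst-case order is given by Theorem~\ref{th:grid}.

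We have not computed the constants in that theorem, so it is a scaling law and not yet a numerical rule for choosing a prior. Theorems~\ref{th:example} and~\ref{th:grid} are proved for the Euclidean distance only. For geodesic and cost distances, Theorem~\ref{th:rigid} gives a necessary condition.

\appendix
\section{Appendix: proofs of the parameter ranges}

The letters $c,C$ denote positive constants that may change from line to line. We write $\br\xi=(1+\|\xi\|^2)^{1/2}$ and $\hat f(\xi)=\int f(x)\ee^{-i\xi\cdot x}dx$. The notation $A\succeq B$ means that $A-B$ is positive semi-definite. The proofs of Theorems~\ref{th:example} and~\ref{th:grid} use four standard facts, in which $h$ is Euclidean.

\begin{description}
\item[(A)] Exponential kernels. For $\operatorname{Re}\zeta>0$ and $k\ge0$, the Fourier transform of $\ee^{-\zeta\rho}$ on $\R^d\times\R^k$ is
\[
p_\zeta(\xi,\omega)=c_{d,k}\,\zeta^{k+1}(\zeta^2+\|\xi\|^2)^{-(d+1)/2}\prod_{j=1}^k(\zeta^2+\omega_j^2)^{-1}.
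\]
Hence $p_t\le\max(t^{k+1},t^{-d-k})\,p_1$ for $t>0$. For real $\tau$ and $y$ we have $|(1+i\tau)^2+y^2|=\br{\tau+y}\br{\tau-y}\ge\br y^2/(2\br\tau^2)$. Therefore $|p_{1+i\tau}|\le C\br\tau^{d+3k+2}p_1$.

\item[(B)] Mixtures. Fix a smooth function $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. If $g_1(t)=\chi(t)\ee^tg(t)$ is continuous and $g_1,\hat g_1$ are integrable, then
\[
g(t)=\int_\R A(\tau)\,\ee^{-(1+i\tau)t}\,d\tau\quad(t\ge0),\qquad A(\tau)=\hat g_1(-\tau)/2\pi .
\]

\item[(C)] Separated locations \citep[compare][]{Ball}. If the locations are at least $r\le1$ apart, then $[\ee^{-\rho}]\succeq crI$ for every environment. Indeed, (A) with $k=0$ gives $[\ee^{-h}]\succeq t^{-1}[\ee^{-th}]$ for $t\ge1$. For $t=K/r$ with $K=K(d)$ large, the off-diagonal row sums of $[\ee^{-th}]$ are at most $C\sum_{n\ge1}n^d\ee^{-Kn}\le1/2$. So $[\ee^{-h}]\succeq crI$. This bound is preserved by the Schur product with the correlation matrix $[\ee^{-(\rho-h)}]$.

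\item[(D)] Stable densities. For $0<\alpha<2$, the Fourier transform of $\exp(-\|x\|^\alpha)$ on $\R^d$ is continuous, positive, and asymptotic to a positive multiple of $\|\xi\|^{-d-\alpha}$ \citep{BG}. It is thus at least $c\br\xi^{-d-\alpha}$.
\end{description}

\subsection{Continuous regions}

\begin{proof}[Proof of Theorem~\ref{th:rigid}]
It suffices to prove the result in a small coordinate ball around each point. The values $e^*$ then agree on overlapping balls, $D$ is connected, and countably many balls cover it. Since $h^2$ is smooth near the diagonal, we may assume that $D$ is an open ball of $\R^d$ on which
\begin{equation}\label{eq:h}
c\|x-y\|\le h(x,y)\le C\|x-y\|,\qquad\|\partial_x\partial_yh(x,y)\|\le C/\|x-y\|\quad(x\ne y).
\end{equation}

Let $Z$ be the closure of the graph of $E$ in $D\times\R^k$. By continuity, any four sites of $Z$ have a positive semi-definite covariance matrix. Put $Z_m=Z\cap(D\times[-m,m]^k)$; constants may depend on $m$. We view a site as made of $k+1$ blocks, block $0$ being the location, and write $\rho=\rho_0+\dots+\rho_k$ accordingly. Let $\pi$ be the projection on $D$. An \emph{$R$-cube} is a half-open cube of the grid of mesh $R$, and $N(W,R)$ is the number of $R$-cubes that meet a set $W$.

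\medskip\noindent\emph{Step 1: an inequality for four sites.}
For $z,z',w,w'\in Z_m$ and a kernel $F$, write
\[
\Delta F=F(z,w)-F(z',w)-F(z,w')+F(z',w').
\]
Put $a=\rho(z,z')$, $a'=\rho(w,w')$ and $t=\rho(z,w)$. We claim that
\begin{equation}\label{eq:four}
|\Delta\rho|\le C\,t^{1-\alpha}(aa')^{\alpha/2}\qquad\text{if }t>4\max(a,a').
\end{equation}
The Cauchy--Schwarz inequality for the two increments gives $|\Delta\varphi(\rho)|\le C(aa')^{\alpha/2}$. Write $\rho(z',w)=t+p$ and $\rho(z,w')=t+p'$, so that $|p|\le a$, $|p'|\le a'$ and $\rho(z',w')=t+p+p'+\Delta\rho$. These three numbers and $t+p+p'$ lie in $[t/2,3t/2]$. For some $t'$ in that interval,
\[
\Delta\varphi(\rho)=\big[\varphi(t)-\varphi(t+p)-\varphi(t+p')+\varphi(t+p+p')\big]+\varphi'(t')\,\Delta\rho .
\]
By \eqref{eq:phi}, the bracket has modulus at most $Caa't^{\alpha-2}\le C(aa')^{\alpha/2}$, and $|\varphi'(t')|\ge ct^{\alpha-1}$. This proves \eqref{eq:four}.

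One special case will be used twice. Suppose that $z,w$ lie above $x$, that $z',w'$ lie above $x'$, and that the environmental parts of $w-z$ and $w'-z'$ belong to the same closed orthant. For $j\ge1$,
\[
|w_j-z_j|+|w'_j-z'_j|=|(w_j-z'_j)+(w'_j-z_j)|,
\]
so $\Delta\rho_j\le0$. Hence in this case
\begin{equation}\label{eq:vertical}
\Delta\rho\le-2h(x,x').
\end{equation}

\medskip\noindent\emph{Step 2: counting cubes.}
Let $W\subset Z_m$, let $R\le1$ and let $M\ge2$ be an integer. Call an $R$-cube \emph{$j$-wide} if it contains $z,z'\in W$ with $\rho_j(z,z')\ge R/M$. We claim that
\begin{equation}\label{eq:wide}
\text{at most $C_M$ $j$-wide cubes have the same projection on block $j$,}
\end{equation}
with $C_M$ independent of $W$ and $R$.

Choose such a pair $z,z'$ in each $j$-wide cube, and let $K$ be a large integer. The \emph{type} of the cube consists of its grid coordinates modulo $K$, together with the positions within it of the subcubes of side $R/K$ that contain $z$ and $z'$. Take two cubes with the same type and the same projection on block $j$, with chosen pairs $z,z'$ and $w,w'$. For each block $i$ there are two possibilities.
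\begin{itemize}
\item The projections on block $i$ coincide. Then $\rho_i(z,w)$ and $\rho_i(z',w')$ are at most $CR/K$, so $\Delta\rho_i\le-2\rho_i(z,z')+CR/K$.
\item They are at least $(K-1)R$ apart. Then $\Delta\rho_i=0$ if $i\ge1$, and $|\Delta\rho_i|\le CR/K$ by \eqref{eq:h} if $i=0$.
\end{itemize}
Block $j$ falls under the first case. Taking $K$ to be a large multiple of $M$ gives $\Delta\rho\le-R/M$. Since $a,a'\le CR$, inequality \eqref{eq:four} yields $\rho(z,w)\le CM^{1/(\alpha-1)}R$. So the number of cubes with a given type and projection is bounded in terms of $M$, as is the number of types. This proves \eqref{eq:wide}.

For $j\ge1$ it follows that there are at most $CC_M/R$ $j$-wide cubes in total. If a cube is not $j$-wide for any $j$, then $W$ meets at most $C_0$ of its subcubes of side $R/M$, with $C_0$ independent of $M$. Fix an integer $M_0\ge2C_0$, and let $N_0(R)$ be the number of $0$-wide cubes for $M=M_0$. Then
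\[
N(W,R/M_0)\le\tfrac12M_0\,N(W,R)+C/R+CN_0(R).
\]
Iterating along $R=M_0^{-n}$, we obtain for each $q\ge1$
\begin{equation}\label{eq:count}
N_0(R)\le AR^{-q}\ \text{ for all }R\le1\quad\Longrightarrow\quad N(W,R)\le C_q(1+A)R^{-q}\ \text{ for all }R\le1 .
\end{equation}
Note also that $N_0(R)\le CN(\pi W,R)$, by \eqref{eq:wide}.

\medskip\noindent\emph{Step 3: jumps are rare.}
Let $J^*$ be the set of locations $x$ above which $Z$ has two distinct sites, and choose two such sites $z(x),w(x)$. We show that $J^*\cap\Pi$ has zero one-dimensional Hausdorff measure for every two-dimensional plane $\Pi\subset\R^d$.

The set $J^*\cap\Pi$ is a countable union of sets $J$ of the following kind: for some $m$ and all $x\in J$, the sites $z(x),w(x)$ lie in $Z_m$, are at least $1/m$ apart, and have their difference in a fixed closed orthant. Fix such a $J$ and let $W=z(J)\cup w(J)$. Let $R$ be small. If $z(x),z(x')$ share an $R$-cube and $w(x),w(x')$ share an $R$-cube, then $h(x,x')\le CR^\alpha$ by \eqref{eq:four} and \eqref{eq:vertical}.

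For an $R$-cube $P\subset\R^d$, let $n_P$ be the number of $R$-cubes above $P$ that meet $W$. We have just seen that $J\cap P$ is covered by $n_P^2$ sets of diameter at most $CR^\alpha$. Being planar, it is also covered by $CR^{2-2\alpha}$ such sets. Bounding the smaller of these numbers by their geometric mean, and summing over $P$, gives
\[
N(J,R^\alpha)\le CR^{1-\alpha}N(W,R).
\]
Let $q$ be the upper box dimension of $J$. By \eqref{eq:count}, that of $W$ is at most $\max(1,q)$. Thus $\alpha q\le\alpha-1+\max(1,q)$, which forces $q\le1$. Consequently $N(W,R)=O(R^{-1-\eta})$ for every $\eta>0$.

Now cover each $J\cap P$ either by $P$ itself or by the $n_P^2$ small sets, whichever gives the smaller sum of diameters. The total is at most
\[
C\sum_P\min(R,\,n_P^2R^\alpha)\le CR^{(1+\alpha)/2}N(W,R),
\]
and this tends to $0$ with $R$, as required. In particular, $D\setminus J^*$ is dense in $D$.

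\medskip\noindent\emph{Step 4: $E$ is constant on $D\setminus J^*$.}
Suppose that $x,y\in D\setminus J^*$ and $E(x)\ne E(y)$. Since $d\ge2$, there is a unit vector $v$ orthogonal to $y-x$. For small $|\sigma|$, the arcs
\[
\Gamma_\sigma(\tau)=(1-\tau)x+\tau y+\sigma\tau(1-\tau)v,\qquad0\le\tau\le1,
\]
lie in $D$ and in a common plane. For $0<\tau<1$ the map $(\sigma,\tau)\mapsto\Gamma_\sigma(\tau)$ is a diffeomorphism onto its image. By Step 3, almost every arc avoids $J^*$. For such an arc, $g=E\circ\Gamma_\sigma$ has a closed graph and $g(0)\ne g(1)$.

A classical category argument shows that $g$ is continuous and non-constant on some compact subinterval of $(0,1)$. Let $F\subset(0,1)$ be the relatively closed set of points near which $g$ is not constant. As its graph is closed, $g$ is constant on the closure of each component of $(0,1)\setminus F$. In particular $F\ne\emptyset$. The sets $\{\|g\|\le n\}$ are closed, so Baire's theorem gives an open interval $U\subset(0,1)$ meeting $F$ such that $g$ is bounded on $U\cap F$. Each component of $U\setminus F$ has an endpoint in $U\cap F$, so $g$ is bounded on $U$. It is therefore continuous on $U$, and it is not constant there because $U$ meets $F$.

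There are uncountably many admissible $\sigma$. We can thus find $j\ge1$, an integer $m$, and pairwise disjoint compact subarcs $L_1,L_2,\dots$ with two properties: the graph $W_i$ of $E$ over $L_i$ lies in $Z_m$, and $E_j(L_i)$ is an interval of length at least $1/m$. The arcs have bounded length, so \eqref{eq:count} gives $N(W_i,R)\le A/R$ with $A$ independent of $i$.

Take $M\ge2Am$. The cubes that are not $j$-wide for $W_i$ account for a part of $E_j(L_i)$ of length at most $A/M\le1/(2m)$. Hence at least $1/(2mR)$ cubes are $j$-wide for $W_i$. Given $n$, no $R$-cube meets two of $W_1,\dots,W_n$ once $R$ is small. Their union then has at least $n/(2mR)$ $j$-wide cubes. For large $n$ this contradicts the bound $CC_M/R$ of Step 2.

\medskip\noindent\emph{Step 5: the exceptional set.}
Let $e^*$ be the value of $E$ on $D\setminus J^*$. By density, $Z$ contains $D\times\{e^*\}$. Put $z(x)=(x,e^*)$ and $w(x)=(x,E(x))$.

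Suppose first that $\alpha<2$, and let $\beta=\alpha/(2-\alpha)>1$. Split $\{E\ne e^*\}$ into countably many sets $J$ of the kind used in Step 3, no longer confined to a plane, and let $W=w(J)$. If $w(x),w(x')\in W$ share an $R$-cube and $R$ is small, then \eqref{eq:four} and \eqref{eq:vertical} give $h(x,x')\le C\,(h(x,x')R)^{\alpha/2}$. That is,
\[
h(x,x')\le CR^\beta .
\]
So $N_0(R)=0$ for small $R$, and \eqref{eq:count} gives $N(W,R)\le C/R$. Thus $J$ is covered by $C/R$ sets of diameter at most $CR^\beta$, and $\dim_HJ\le1/\beta=2/\alpha-1$.

Finally let $\alpha=2$, and suppose that $b=\rho(z(x),w(x))>0$ for some $x$. Take $x_\pm$ on a geodesic through $x$, at distance $t$ on either side. The contrast with weights $1,-2,1$ at $z(x_-),z(x),z(x_+)$ has variance $6-8\varphi(t)+2\varphi(2t)=O(t^4)$. Its covariance with the site $w(x)$ is $2\varphi(b+t)-2\varphi(b)\sim2\varphi'(b)t$. This contradicts the Cauchy--Schwarz inequality as $t\to0$.
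\end{proof}

\subsection{The extremal landscapes}

\begin{proof}[Proof of Theorem~\ref{th:example}]
We use the Sobolev norms $\|f\|_q^2=\int|\hat f(\xi)|^2\br\xi^{2q}d\xi$ and put $\kappa=(\alpha-1)/2\in(0,1/2)$. We may assume that $\min S=0$. For $a\in S$, let $v(a)=E(a)-b$ and $y(a)=a+v(a)$. Both functions are non-decreasing, so the distance $\rho$ between the sites above $a,a'\in S$ equals $|y(a)-y(a')|$. Constants below do not depend on $b$.

\medskip\noindent\emph{Step 1: comparison of two norms.}
Let $\sigma$ be a finitely supported complex measure on $S$, and let $y_*\sigma$ be its image under $y$. We claim that, on the real line,
\begin{equation}\label{eq:transfer}
\|\sigma\|_{\kappa-1}\le C\|y_*\sigma\|_{-\kappa-1}.
\end{equation}
The square of $\|f\|_\kappa$ is comparable to $\int|f|^2+\iint|f(t)-f(t')|^2|t-t'|^{-\alpha}dt\,dt'$. For disjoint intervals $U_n$ of bounded length, at most two of the differences $1_{U_n}(t)-1_{U_n}(t')$ are non-zero. Hence
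\begin{equation}\label{eq:step}
\Big\|\sum_nc_n1_{U_n}\Big\|_\kappa^2\le C\sum_n|c_n|^2|U_n|^{2-\alpha}.
\end{equation}
Let $F_G$ be the mass of $\sigma$ to the right of the gap $G$. Since $S$ is a null set, the distributional derivative of $\sum_GF_G1_G$ is $\sigma(S)\delta_0-\sigma$. Also $\|\delta_0\|_{\kappa-1}<\infty$. So \eqref{eq:step} gives
\begin{equation}\label{eq:upper}
\|\sigma\|_{\kappa-1}^2\le C|\sigma(S)|^2+C\sum_G|F_G|^2|G|^{2-\alpha}.
\end{equation}

Fix a smooth compactly supported function $\theta$ equal to $1$ on $[0,\max y]$. Testing $y_*\sigma$ against $\theta$ gives $|\sigma(S)|\le C\|y_*\sigma\|_{-\kappa-1}$. For a gap $G=(a,a')$, put $\tilde G=(y(a),y(a'))$. These intervals are disjoint, and $|\tilde G|^\alpha\ge|G|^{s\alpha}=|G|^{2-\alpha}$. Let
\[
f=\sum_G\overline{F_G}\,|\tilde G|^{\alpha-1}1_{\tilde G},\qquad\Sigma=\sum_G|F_G|^2|\tilde G|^\alpha<\infty,\qquad\Phi(t)=\theta(t)\int_0^tf .
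\]
By \eqref{eq:step}, $\|\Phi\|_{\kappa+1}\le C\|f\|_\kappa\le C\Sigma^{1/2}$. Moreover $\int\Phi\,d(y_*\sigma)=\Sigma$. Thus $\Sigma\le C\|y_*\sigma\|^2_{-\kappa-1}$, and \eqref{eq:transfer} follows from \eqref{eq:upper}.

\medskip\noindent\emph{Step 2: validity.}
Split a finite system of real weights into a measure $\mu$ on $\R^d\setminus S$ and a measure $\nu$ on $S$. Its variance is $Q_\mu+Q_\nu+2X$, where $Q_\mu$ and $Q_\nu$ are the variances of the two parts and
\[
X=\iint\varphi\big(b+\|x-a\|+v(a)\big)\,\mu(dx)\,\nu(da).
\]
By (D) in dimensions $d$ and $1$,
\[
Q_\mu\ge c\|\mu\|^2_{-(d+\alpha)/2},\qquad Q_\nu\ge c\|y_*\nu\|^2_{-\kappa-1}.
\]
Apply (B) to $g(t)=\varphi(b+t)$ with $b\ge2$. Since $\alpha>1$, the resulting function $A_b$ tends to $0$ in the Schwartz space as $b\to\infty$. With $\zeta=1+i\tau$ and $\sigma_\tau=\ee^{-\zeta v}\nu$, we have
\[
X=\int A_b(\tau)X_\tau\,d\tau,\qquad X_\tau=\iint\ee^{-\zeta\|x-a\|}\mu(dx)\,\sigma_\tau(da).
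\]
By (A) with $k=0$ and the Cauchy--Schwarz inequality,
\[
|X_\tau|\le C\br\tau^{d+2}\,Q_\mu^{1/2}\Big(\int_{\R^d}|\hat\sigma_\tau(\xi_1)|^2\br\xi^{\alpha-d-2}d\xi\Big)^{1/2}.
\]
Integrating over $\xi_2,\dots,\xi_d$ leaves the weight $C\br{\xi_1}^{\alpha-3}$. The last factor is therefore $C\|\sigma_\tau\|_{\kappa-1}$.

Now $\ee^{-\zeta v(a)}=\ee^{\zeta a}\ee^{-\zeta y(a)}$. Multiplication by $\theta(t)\ee^{\pm\zeta t}$ increases the norms $\|\cdot\|_q$, $|q|\le2$, by a factor of at most $C\br\tau^2$. Using this before and after \eqref{eq:transfer} gives
\[
\|\sigma_\tau\|_{\kappa-1}\le C\br\tau^4\|y_*\nu\|_{-\kappa-1}\le C\br\tau^4Q_\nu^{1/2}.
\]
Hence $|X|\le C(Q_\mu Q_\nu)^{1/2}\int|A_b(\tau)|\br\tau^{d+6}d\tau$. For large $b$ this is at most $(Q_\mu Q_\nu)^{1/2}$ for all $\mu$ and $\nu$, so every variance is non-negative.

\medskip\noindent\emph{Step 3: a set of dimension $s$.}
Put $l_n=(2^{-n}n^{-2})^{1/s}$, and let $S$ be the set of sums $\sum_{n\ge1}\omega_nl_n$ with $\omega_n\in\{0,1\}$. Since $l_{n+1}/l_n\le2^{-1/s}<1/2$, this is a Cantor set whose $2^{n-1}$ gaps of generation $n$ have length between $cl_n$ and $l_n$. So $\sum_G|G|^s<\infty$. The set is covered by $2^n$ intervals of length $l_n$, so it is null and has dimension at most $s$. When the $\omega_n$ are independent and uniform, an interval shorter than $cl_n$ has probability at most $2^{-n}$. The mass distribution principle gives $\dim_HS\ge s$.
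\end{proof}

\subsection{Locations with a minimal spacing}

Put $\eps=\alpha-1\in[0,1]$. Constants now depend only on $d$ and $k$. Write $\varphi(t)=1-t^\alpha+V_\alpha(t)$, where $V_\alpha(t)=\sum_{n\ge2}(-1)^nt^{n\alpha}/n!$. For a fixed integer $m\ge2$, termwise differentiation gives $|\partial_\alpha\partial_t^mV_\alpha(t)|\le Ct^{2-m}(1+|\log t|)$ on $(0,1]$. Hence
\begin{equation}\label{eq:V}
|V_\alpha^{(m)}(t)-V_1^{(m)}(t)|\le C\eps\,t^{3/2-m},\qquad0<t\le1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:grid}(i)]
We expand $\psi(t)=\varphi(t)-\ee^{-t}$ in truncated powers, as in \citet{Wil}. The long-range terms are absorbed by $\ee^{-\rho}$, and the short-range terms give sparse matrices.

Let $m=d+3k+4$ and $T(t)=(1-t)_+^{m-1}$. The function $A$ associated with $T$ in (B) is $O(\br\tau^{-m})$. By (A), the Fourier transform of $T(\rho)$ is then bounded in modulus by $Cp_1$. Rescaling and using (A) again, we get
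\begin{equation}\label{eq:T}
\pm[T(\rho/b)]\preceq C\max(b^{-k-1},b^{d+k})\,[\ee^{-\rho}],\qquad b>0 .
\end{equation}
Taylor's formula gives
\[
\psi(t)=\int_0^\infty T(t/b)\,w(b)\,db,\qquad w(b)=\frac{(-1)^m\,b^{m-1}\psi^{(m)}(b)}{(m-1)!}.
\]
Here $|w(b)|\le C\eps\,\ee^{-b/2}$. For $b\le1$ this follows from \eqref{eq:V} and $\psi=t-t^\alpha+V_\alpha-V_1$, because the $m$th derivative of $t^\alpha$ contains the factor $\alpha-1$. For $b\ge1$ it follows from the mean value theorem in $\alpha$. In particular, the formula for $\psi$ also holds at $t=0$.

Let $b_0=r^{\gamma/k}$, so that $r\le b_0\le1$ and $b_0^{k+d+1}=r^{d+1}$. For $b\le b_0$, the matrix $[T(\rho/b)]$ has entries in $[0,1]$, with at most $C(b_0/r)^d$ non-zero entries in each row. Its norm is therefore at most $C(b_0/r)^d$. Using \eqref{eq:T} for $b>b_0$, we obtain
\[
[\varphi(\rho)]\succeq(1-C\eps b_0^{-k})\,[\ee^{-\rho}]-C\eps\,b_0^{d+1}r^{-d}I .
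\]
If $\eps\le c_*r^\gamma=c_*b_0^k$, the right-hand side dominates $(1-Cc_*)[\ee^{-\rho}]-Cc_*rI$. By (C), this is positive semi-definite when $c_*$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:grid}(ii)]
We first find a negative variance in the product space, and then reproduce it on the grid by interleaving the environments.

\medskip\noindent\emph{Step 1: a negative variance in the product space.}
Fix a smooth real function $f\ne0$, supported in the ball of radius $1/2$ about the origin, with $\int f=0$. For a function $g$ of the distance, write $B[g]=\iint f(x)f(x')\,g(\|x-x'\|)\,dx\,dx'$. Then $B$ vanishes on constants, $B[\ee^{-th}]>0$ for $t>0$, and $B[h]<0$. For $0<b\le1/(k+1)$, put
\[
I_k(b)=B\Big[\sum_{l=0}^k(-1)^l\binom kl\varphi\big(b(h+l)\big)\Big],\qquad
M_k(\alpha)=B\Big[\sum_{l=0}^k(-1)^l\binom kl(h+l)^\alpha\Big].
\]
For $1<\alpha<2$, the identity $y^\alpha=\frac{\alpha(\alpha-1)}{\Gamma(2-\alpha)}\int_0^\infty(\ee^{-ty}-1+ty)\,t^{-1-\alpha}dt$ gives
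\[
M_k(\alpha)=\frac{\alpha(\alpha-1)}{\Gamma(2-\alpha)}\int_0^\infty(1-\ee^{-t})^k\,B[\ee^{-th}]\,t^{-1-\alpha}dt>0 .
\]
In particular $M_k(\alpha)\ge c\eps$ for $\eps\le1/2$.

The term $-t^\alpha$ of $\varphi$ contributes $-b^\alpha M_k(\alpha)$ to $I_k(b)$. In the contribution of $V_\alpha$ we may subtract the value at $h=0$. This leaves a difference of order $k+1$ with steps at most $b$, which is bounded by
\[
\int_{[0,b]^{k+1}}\big|V_\alpha^{(k+1)}(t_0+\dots+t_k)\big|\,dt\le b^{k+1}+C\eps b^{3/2}.
\]
Here we used \eqref{eq:V} and $|V_1^{(k+1)}|\le1$. With $b=\delta\eps^{1/k}$ we get
\[
I_k(b)\le\eps b\,\big(-c\,b^\eps+C\delta^k+Cb^{1/2}\big).
\]
For fixed $\delta$, we have $b^\eps\to1$ and $b\to0$ as $\eps\to0$. We can therefore fix $\delta$, and then $\eps_0>0$, so that
\begin{equation}\label{eq:neg}
I_k(b)\le-c\,\eps b\qquad\text{for }b=\delta\eps^{1/k},\ 0<\eps\le\eps_0 .
\end{equation}

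\medskip\noindent\emph{Step 2: transfer to the grid.}
Let $\varphi_a(x)=\varphi(\|x\|+a)$. Uniformly in $a\in[0,1]$ and $\alpha\in[1,2]$,
\begin{equation}\label{eq:decay}
|\hat\varphi_a(\xi)|\le C\br\xi^{-d-1}.
\end{equation}
Indeed, the derivatives of $\varphi_a$ of order $n\ge1$ are $O(\|x\|^{1-n}\ee^{-\|x\|/2})$. For $\|\xi\|\ge1$, split $\nabla\varphi_a$ with a smooth cut-off at radius $1/\|\xi\|$, and integrate the outer part by parts $d+1$ times. Both parts have Fourier transform $O(\|\xi\|^{-d})$ at $\xi$, which gives \eqref{eq:decay}.

Assume that $r^{\gamma/k}\le b\le1/(k+1)$. Label the $2^k$ cosets of $\Lambda=2^kr\Z\times(r\Z)^{d-1}$ in $r\Z^d$ as $\Lambda_\sigma$, with $\sigma\in\{0,1\}^k$, and put $E=b\sigma$ on $\Lambda_\sigma$. On $\Lambda_\sigma$ use the weights $(-1)^{\sigma_1+\dots+\sigma_k}\mu_\sigma$, where
\[
\mu_\sigma=2^k(r/b)^d\sum_{x\in\Lambda_\sigma}f(x/b)\,\delta_x .
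\]
These weights are supported in $[-\frac12,\frac12]^d$. Let $Q$ be their variance. Replacing each $\mu_\sigma$ by $b^{-d}f(x/b)\,dx$ would turn $Q$ into $2^kI_k(b)$. By Poisson's summation formula,
\[
|\hat\mu_\sigma(\xi)-\hat f(b\xi)|\le H(\xi):=\sum_{\eta\in\Lambda^*\setminus\{0\}}|\hat f(b(\xi+\eta))|,
\]
where $\Lambda^*=(2\pi/r)(2^{-k}\Z\times\Z^{d-1})$. Since $b\ge r$, we have $H\le C$. So \eqref{eq:decay} gives
\[
|Q-2^kI_k(b)|\le C\int H(\xi)\br\xi^{-d-1}d\xi .
\]
In the term indexed by $\eta$, the region $\|\xi\|\ge\|\eta\|/2$ contributes at most $Cb^{-d}\|\eta\|^{-d-1}$. Its complement contributes at most $C_n(b\|\eta\|)^{-n}$, for any $n$. Choose $n$ with $n(1-\gamma/k)\ge d+1$, so that $(r/b)^n\le r^{d+1}$. Summing over $\eta$ yields
\begin{equation}\label{eq:Q}
Q\le2^kI_k(b)+Cb^{-d}r^{d+1}.
\end{equation}

\medskip\noindent\emph{Step 3: choice of $C_*$.}
Suppose that $C_*r^\gamma\le\eps\le\eps_0$, and let $b=\delta\eps^{1/k}$. If $C_*\ge\delta^{-k}$, then $b\ge r^{\gamma/k}$. Moreover
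\[
\eps b^{d+1}=\delta^{d+1}\eps^{(d+1)/\gamma}\ge\delta^{d+1}C_*^{(d+1)/\gamma}r^{d+1}.
\]
So \eqref{eq:neg} and \eqref{eq:Q} give $Q<0$ when $C_*$ is large.

If $\eps_0\le\eps\le1$, use one variable and keep the others constant. The function $M_1$ is continuous and positive on $[1+\eps_0,2]$, since $M_1(2)=-2B[h]>0$. Also $|V_\alpha(t)|\le t^{2\alpha}/2$. Hence $I_1(b)\le-cb^\alpha+Cb^{2\alpha}$, which is at most a negative constant for a fixed small $b$. Now \eqref{eq:Q}, applied with one variable, gives $Q<0$ for all sufficiently small $r$. As $r^\gamma\le1/C_*$, a further increase of $C_*$ completes the proof.
\end{proof}

\end{document}
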